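# Undecidability of the Dynamic Frisch-Kalman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves that no algorithm solves the Frisch-Kalman problem for time series. The problem asks for the largest number of linear difference equations that can hold among signals observed in mutually uncorrelated noises. For static real data, a sign test found by Reiersøl in 1941 tells whether a second relation is possible. For dynamic data, the same question is shown to be equivalent to the halting problem, even when the observed process is a moving average of fixed dimension and order and the noise is arbitrarily small. No algorithm approximates the number of relations among $n$ signals within a factor $o(n)$, and the order of the relations has no computable bound. The proof also shows that, for static complex data, the existence of two relations is complete for the existential theory of the reals.

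## I. Introduction

Finding exact linear laws behind inexact measurements is a common task in econometrics, psychometrics and system identification. The scheme of Frisch [1], advocated by Kalman [2], does so without declaring in advance which variables are inputs or which are free of noise.

Consider a real stationary process with $n$ components,
$$x(\tau)=\omega(\tau)+\delta(\tau),\qquad \tau\in\mathbb Z,$$
where $\omega$ is the true signal and $\delta$ is the noise. The components of $\delta$ are uncorrelated with one another and with $\omega$ at all lags. The spectral densities then satisfy
$$\Sigma(z)=\Omega(z)+\Delta(z),$$
with $\Delta$ nonnegative and diagonal. A *relation* of order at most $L$ is a difference equation
$$a_0^T\omega(\tau)+a_1^T\omega(\tau-1)+\dots+a_L^T\omega(\tau-L)=0. \tag{1}$$
Given $\Sigma$, how many independent relations can the true signal obey? This is the dynamic Frisch-Kalman problem. When $\Sigma$ is constant, it reduces to the classical problem of minimizing the rank of $\Sigma-\Delta$.

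One relation can always be fitted, so the first question is whether there can be two. For static real data, Reiersøl [3] proved that the maximum is one exactly when $\Sigma^{-1}$ becomes entrywise positive after changing the signs of some variables. For complex data, Ning, Georgiou, Tannenbaum and Boyd [4] gave a sufficient condition. Zhao, Rantzer and Qiu [5], whose paper is our starting point, single out this question for its importance. They give a convex method for the real and complex static problems and prove it exact for small noise under a nondegeneracy condition. The general static problem is NP-hard [6], but it is decidable by quantifier elimination. The dynamic scheme has been studied since the 1980s [7]–[11], with results on solution sets, continuity and identifiability. To our knowledge, neither a dynamic counterpart of Reiersøl's test nor an algorithm for the number of relations (1) has been found.

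In this paper, we show that no such test or algorithm exists. From any Turing machine we compute a moving-average spectrum that admits two relations if the machine halts, and only one otherwise. Its dimension and order do not depend on the machine. In larger dimensions the gap widens to one relation against $cn$ relations, for a constant $c>0$. The source of undecidability is Denef's theorem on polynomial equations over $\mathbb R(t)$ [12]. The main new step is that any system of such equations can be encoded by the condition that $\Sigma-\Delta$ has corank two.

Section II gives the notation and states the problem. Section III develops the encoding. Section IV proves undecidability, identifies a decidable case, and treats static complex data. Section V compares the results with earlier work, and Section VI concludes.

## II. Preliminaries

### A. Notation

Let $\mathbb T$ be the unit circle and $\mathbb F=\mathbb R(z)$ the field of real rational functions. For a matrix $X$ over $\mathbb F$, put $X^*(z)=X(1/z)^T$. On $\mathbb T$ this is the conjugate transpose. The scalars fixed by $*$ form the field
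$$\mathbb K=\mathbb R(t),\qquad t=(z+z^{-1})/2,$$
and $t$ ranges over $[-1,1]$ on $\mathbb T$. A scalar $g$ is *all-pass* if $g^*g=1$.

We use the following conventions.

- Rank, corank, range and kernel are taken over $\mathbb F$, unless a frequency is specified.
- $\|\cdot\|$ is the Euclidean or spectral norm. Inequalities between functions hold pointwise on $\mathbb T$, away from poles.
- $\mathbb D^n$ is the set of $n\times n$ diagonal matrices over $\mathbb K$, and $\operatorname{diag}(X)$ is the diagonal part of $X$.
- $[X,Y]=XY-YX$, and $X\oplus Y$ is block diagonal. The vector of ones is $\mathbf 1$, and $e_j$ is the $j$th unit vector.

A *spectrum* is a matrix $\Sigma=\Sigma^*$ over $\mathbb Q[z,z^{-1}]$ that is positive definite on $\mathbb T$. Its *order* is the highest power of $z$ in it. Thus a spectrum is the spectral density of a real moving-average process, specified by finitely many rational covariances.

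### B. Diophantine Equations over $\mathbb R(t)$

Denef [12] gave an existential definition of $\mathbb Z$ in $\mathbb R(t)$ by polynomial equations with coefficients in $\mathbb Z[t]$; see also [13, Section 5.2]. Every recursively enumerable set is Diophantine over $\mathbb Z$ [14], and several equations over $\mathbb R(t)$ can be merged by summing squares. These results give the following statement, in which $\mathcal H\subset\mathbb N$ is the set of codes of halting Turing machines.

**Lemma 1** ([12], [14]). *There is a polynomial $f\in\mathbb Z[a,t,s_1,\dots,s_d]$ such that, for every $a\in\mathbb N$, the equation $f(a,t,s)=0$ has a solution $s\in\mathbb K^d$ if and only if $a\in\mathcal H$.*

We also use Tarski's theorem: first-order formulas over the ordered field $\mathbb R$ with rational coefficients admit effective quantifier elimination, so such sentences are decidable [15].

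### C. Dynamic Frisch-Kalman Problem

A measurable diagonal function $\Delta$ on $\mathbb T$ is *feasible* for $\Sigma$ if $\Delta(\bar z)=\Delta(z)$ and $0\le\Delta\le\Sigma$ almost everywhere. Relation (1) says that $\Omega(z)\sum_l a_lz^l=0$ almost everywhere.

**Definition 1.** Given an $n\times n$ spectrum $\Sigma$, determine
$$\operatorname{mc}(\Sigma)=\max\{\operatorname{rank}W \mid (\Sigma-\Delta)W=0\text{ a.e.},\ \Delta\text{ feasible}\},$$
where $W$ ranges over real polynomial matrices with $n$ rows. Put $\operatorname{mr}(\Sigma)=n-\operatorname{mc}(\Sigma)$.

The definition does not assume that the noise spectrum is rational. This follows from the finite order of the relations.

**Lemma 2.** *$\operatorname{mc}(\Sigma)$ is the largest corank of $\Sigma-\Delta$ over all feasible $\Delta\in\mathbb D^n$.*

*Proof.* Let $(\Sigma-\Delta)W=0$ with $\Delta$ feasible. If row $j$ of $W$ has a nonzero entry $W_{jl}$, then $\Delta_{jj}=(\Sigma W)_{jl}/W_{jl}$ almost everywhere. This rational function is real on $\mathbb T$, so it lies in $\mathbb K$. If row $j$ of $W$ is zero, replace $\Delta_{jj}$ by $0$, which preserves both feasibility and the equation. Conversely, the kernel of a matrix over $\mathbb F$ has a polynomial basis. ∎

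By spectral factorization, $\operatorname{mr}(\Sigma)$ is therefore also the least number of factors in an exact dynamic factor model with rational transfer functions.

The next lemma is the classical rank-one reduction of Wedderburn.

**Lemma 3.** *Let $\Omega=\Omega^*\ge0$ over $\mathbb F$ and $\Omega y=e_j$. Then $y_j\in\mathbb K\setminus\{0\}$, $y_j\ge0$, and*
$$\Omega'=\Omega-e_je_j^T/y_j\ \ge0 .$$
*The kernel of $\Omega'$ contains both $y$ and the kernel of $\Omega$.*

*Proof.* We have $y_j=y^*\Omega y$, which is nonzero because $\Omega\ge0$ and $\Omega y\ne0$. Every vector $v$ satisfies $v_j=y^*\Omega v$. Hence $|v_j|^2\le y_j\,v^*\Omega v$ by the Cauchy-Schwarz inequality, and $v_j=0$ whenever $\Omega v=0$. Finally, $\Omega'y=0$. ∎

Applying the lemma to $\Omega=\Sigma$ shows that $\operatorname{mc}(\Sigma)\ge1$.

## III. Proposed Reduction

In this section, we convert a system of polynomial equations into a spectrum. We first describe a matrix whose null vectors, under diagonal changes, are chains of all-pass functions. We then show that a second null vector can be made to impose any prescribed linear constraints on the chain.

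### A. Reformulation via All-Pass Functions

Fix an integer $k\ge2$ and a rational number $\eta>0$. Put
$$\zeta=\frac{\eta}{2}(z-z^{-1}),\qquad u(\xi)=\frac{\xi+\zeta}{\xi-\zeta}.$$
Since $\zeta^*=-\zeta$, the map $u$ is a bijection from $\mathbb K$ onto the all-pass functions other than $1$. Its inverse is $g\mapsto\zeta(g+1)/(g-1)$. Define the $k\times k$ matrices $J$ and $H=H^*$ by
$$J_{jl}=\operatorname{sgn}(j-l),\qquad H=\tfrac1k\mathbf 1\mathbf 1^T+\zeta J .$$
As $u(1/k)\ne1$, every $x\in\mathbb F^k$ determines unique $w_0,\dots,w_k\in\mathbb F$, linear in $x$, such that
$$x_j=w_j-w_{j-1}\quad(1\le j\le k),\qquad w_k=u(1/k)\,w_0. \tag{2}$$
Write $w_+=(w_1,\dots,w_k)^T$ and $w_-=(w_0,\dots,w_{k-1})^T$.

**Lemma 4.** *Let $R$ be a real orthogonal matrix, and let $\Xi\in\mathbb D^k$ have diagonal entries $\xi_j$. Then $Hx=R^T\Xi Rx$ if and only if*
$$(Rw_+)_j=u(\xi_j)\,(Rw_-)_j,\qquad j=1,\dots,k. \tag{3}$$

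*Proof.* By telescoping, $(Jx)_j=w_j+w_{j-1}-(w_k+w_0)$ and $\mathbf 1^Tx=w_k-w_0$. The last equation in (2) reads $(w_k-w_0)/k=\zeta(w_k+w_0)$. Hence $Hx=\zeta(w_++w_-)$. The equation $Hx=R^T\Xi Rx$ becomes $\zeta R(w_++w_-)=\Xi R(w_+-w_-)$, which is (3). ∎

### B. From Linear Constraints to Corank Two

Let $R$ be a rational orthogonal $k\times k$ matrix, and let $C$ be a matrix over $\mathbb Q[z]$ with $k$ columns. Assume that
$$\|R-I\|\le\frac1{16k^2},\qquad \|C\|\le\frac1{6k}. \tag{4}$$
Put $\beta_j=4j-1/(16j)$, so that $\sqrt{1+\beta_j^2}=4j+1/(16j)$ is rational. Let $U_1$ and $U_2$ be diagonal with entries $1/\sqrt{1+\beta_j^2}$ and $\beta_j/\sqrt{1+\beta_j^2}$, respectively. With $\Pi=C^*C$, define
$$Q=\begin{bmatrix}U_1R&U_2R\\-U_2R&U_1R\end{bmatrix},\qquad M=\begin{bmatrix}H&\zeta\Pi\\-\zeta\Pi&H\end{bmatrix},\qquad A=QMQ^T. \tag{5}$$
Then $Q$ is rational and orthogonal, and $A=A^*$ has entries in $\mathbb Q[z,z^{-1}]$.

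The following lemma is the core of the reduction. Its proof uses a positive commutator, a device familiar from spectral theory [16].

**Lemma 5.** *There exists $D\in\mathbb D^{2k}$ with $\operatorname{corank}(D-A)\ge2$ if and only if there exist $\Xi\in\mathbb D^k$ and a nonzero $x\in\mathbb F^k$ such that*
$$Hx=R^T\Xi Rx,\qquad Cx=0. \tag{6}$$
*When (6) holds, one may take $D=\Xi\oplus\Xi$.*

*Proof.* Suppose (6) holds and $D=\Xi\oplus\Xi$. Then $Q^TDQ=R^T\Xi R\oplus R^T\Xi R$, so both $(x,0)$ and $(0,x)$ lie in the kernel of $Q^TDQ-M$.

For the converse, let $\Gamma_0$ be diagonal with entries $\gamma_j=\beta_j-1/\beta_j$. These satisfy $0<\gamma_j<4k$ and $\gamma_{j+1}-\gamma_j\ge4$. Put
$$\Gamma=R^T\Gamma_0R,\qquad B=\begin{bmatrix}0&I\\I&\Gamma\end{bmatrix}.$$
The vectors $(1,\beta_j)$ and $(-\beta_j,1)$ are eigenvectors of $\left[\begin{smallmatrix}0&1\\1&\gamma_j\end{smallmatrix}\right]$. Hence $QBQ^T$ is diagonal, and $B$ commutes with $Q^TDQ$ for every diagonal $D$.

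We first show that
$$y^*[J,\Gamma]y\ge\|y\|^2\qquad\text{for all }y\in\mathbb C^k\text{ with }\mathbf 1^Ty=0. \tag{7}$$
Let $Y_j=y_1+\dots+y_j$, so that $Y_0=Y_k=0$ and $\|y\|^2\le4\sum_j|Y_j|^2$. The entries of $[J,\Gamma_0]$ are $-|\gamma_j-\gamma_l|$. Writing each as a sum of consecutive gaps gives
$$y^*[J,\Gamma_0]y=2\sum_{j=1}^{k-1}(\gamma_{j+1}-\gamma_j)|Y_j|^2\ge2\|y\|^2 .$$
By (4), $\|\Gamma-\Gamma_0\|\le1/(2k)$. Since $\|J\|\le k$, we get $\|[J,\Gamma-\Gamma_0]\|\le1$, and (7) follows.

Now suppose that $Z=Q^TDQ-M$ has corank at least two. Its kernel then contains a nonzero vector $v=(x,y)$ with $\mathbf 1^Ty=0$. Since $Z=Z^*$ and $Zv=0$, we have
$$v^*[M,B]v=-v^*[Z,B]v=0 .$$
Direct multiplication gives
$$[M,B]=\begin{bmatrix}2\zeta\Pi&\zeta\Pi\Gamma\\ \zeta\Gamma\Pi&[H,\Gamma]-2\zeta\Pi\end{bmatrix}.$$
Also $y^*[H,\Gamma]y=\zeta\,y^*[J,\Gamma]y$, because $\mathbf 1^Ty=0$. Divide by $\zeta$ and evaluate on $\mathbb T$. By (4) and (7),
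$$\begin{aligned}
0&=2\|Cx\|^2+2\operatorname{Re}\big((Cx)^*C\Gamma y\big)+y^*[J,\Gamma]y-2\|Cy\|^2\\
&\ge\|Cx\|^2+\|y\|^2-\|C\Gamma y\|^2-2\|Cy\|^2\\
&\ge\|Cx\|^2+\Big(1-\frac{16k^2+2}{36k^2}\Big)\|y\|^2\ \ge\ \|Cx\|^2+\tfrac12\|y\|^2 .
\end{aligned}$$
Thus $y=0$, $Cx=0$ and $x\ne0$. Writing $D=D_1\oplus D_2$, the first block row of $Zv=0$ is $Hx=R^T\Xi Rx$ with $\Xi=U_1^2D_1+U_2^2D_2$. ∎

### C. Proposed Construction

It remains to choose $R$ and $C$. After a change of variables, a polynomial equation is a linear relation among monomials in all-pass functions. This way of writing equations goes back to Kempe's work on linkages [17], [18]. Here $C$ imposes the linear relations, and $R$ forces the monomials to multiply correctly.

**Algorithm 1: From polynomial equations to a spectrum**

The input is a rational $\varepsilon\in(0,1]$, polynomials $f_1,\dots,f_m\in\mathbb Q[t,s_1,\dots,s_d]$ with $d\ge1$, and nonnegative integers $\nu_{hi}\ge\deg_{s_i}f_h$.

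**Step 1.** Let $\mathcal E\subset\mathbb N^d$ consist of $0$, the unit vectors, and all $\alpha$ with $\alpha\le(\nu_{h1},\dots,\nu_{hd})$ entrywise for some $h$. Form a word $\pi(0),\dots,\pi(k-1)$ with letters in $\mathcal E$ by concatenating:

- (a) the block $(0,\alpha)$, for each nonzero $\alpha\in\mathcal E$;
- (b) the two blocks $(0,e_i,\alpha,\alpha+e_i)$ and $(0,e_i,0,\alpha,\alpha+e_i)$, for each $\alpha\in\mathcal E$ and $i$ with $\alpha+e_i\in\mathcal E$;
- (c) a final letter $0$.

This defines $k$, and $k\ge12$.

**Step 2.** Call the passage from position $j-1$ to position $j$ *link $j$*. In each block of type (b), pair the first internal link $j$ with the last internal link $l$. The pairs are disjoint, and $l-j$ equals $2$ in the shorter block and $3$ in the longer one. Let $R$ act on each pair of coordinates $(j,l)$ as
$$\begin{bmatrix}c&c'\\-c'&c\end{bmatrix},\qquad c=\frac{N^2-1}{N^2+1},\quad c'=\frac{2N}{N^2+1},\quad N=32k^2,$$
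and as the identity on the other coordinates.

**Step 3.** Put $\eta=\varepsilon/(10k^2)$ and $\rho=u(1)$. The substitution $g=u(1+\eta s)/\rho$ has the inverse
$$s=\psi(g)=\frac1\eta\Big(\zeta\,\frac{\rho g+1}{\rho g-1}-1\Big).$$
Define $c_{h\alpha}\in\mathbb Q(z)$ by the polynomial identity in $g_1,\dots,g_d$
$$\sum_{\alpha\in\mathcal E}c_{h\alpha}\,g^\alpha=f_h\big(t,\psi(g_1),\dots,\psi(g_d)\big)\prod_{i=1}^d(\rho g_i-1)^{\nu_{hi}}. \tag{8}$$

**Step 4.** With $w$ as in (2), require that $\rho^{-j}w_j$ depend only on the letter $\pi(j)$, and impose the linear relations given by (8). That is,
$$w_j=\rho^{\,j}p_{\pi(j)}\quad(0\le j<k),\qquad \sum_{\alpha\in\mathcal E}c_{h\alpha}\,p_\alpha=0\quad(1\le h\le m) \tag{9}$$
for some scalars $p_\alpha$. Every letter occurs in the word, so these are linear equations in $x$ over $\mathbb Q(z)$. Clear denominators and write them as $Cx=0$. Scale $C$ so that the absolute values of all its coefficients sum to at most $1/(6k)$.

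**Step 5.** Form $A$ by (5) and output $\Sigma=(1+\varepsilon/2)I-A$.

Condition (4) holds, since $\|R-I\|\le2/N$. The size $2k$ depends only on $d$, $m$ and the $\nu_{hi}$. The order of $\Sigma$ is bounded in terms of these numbers and the degrees of the $f_h$ in $t$.

**Theorem 1.** *The output $\Sigma$ of Algorithm 1 is a spectrum with the following properties.*

1. *If $\operatorname{corank}(\Sigma-\Delta)\ge2$ for some $\Delta\in\mathbb D^{2k}$, feasible or not, then the system $f_1=\dots=f_m=0$ has a solution in $\mathbb K^d$.*
2. *Suppose the system has a solution $s(t)$ that is real-analytic on $[-1,1]$, with all $|s_i|\le2$ there. Then there is a feasible real-analytic $\Delta\le\varepsilon\operatorname{diag}(\Sigma)$ such that $\Sigma-\Delta$ has corank two at every frequency. If $s\in\mathbb K^d$, then $\Delta\in\mathbb D^{2k}$.*

*Proof.* Let
$$P=I-\tfrac1kQ(\mathbf 1\mathbf 1^T\oplus\mathbf 1\mathbf 1^T)Q^T .$$
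This is an orthogonal projection of rank $2k-2$. Its diagonal entries have the form $1-(R\mathbf 1)_j^2/k\ge1-2/k\ge3/4$. By (5),
$$\|I-A-P\|\le\eta(k+1)\le\varepsilon/8. \tag{10}$$
Hence $\Sigma\ge P+\frac{3\varepsilon}{8}I$. So $\Sigma$ is a spectrum, and $\operatorname{diag}(\Sigma)\ge\frac34I$.

*Part 1.* By Lemmas 4 and 5, there are $\Xi\in\mathbb D^k$ and $x\ne0$ satisfying (3) and (9). The link $j$ inside a block $(0,\alpha)$ of type (a) is unpaired, so (3) gives
$$\rho\,p_\alpha=u(\xi_j)\,p_0 .$$
If $p_0=0$, then $w=0$ and $x=0$. We may therefore scale $x$ so that $p_0=1$. Then all $p_\alpha$ and all $w_j$ are all-pass. Moreover, $g_i:=p_{e_i}$ equals $u(1+\eta s_i)/\rho$ for some $s_i\in\mathbb K$. In particular, $\rho g_i\ne1$.

For the pair $(j,l)$ in a block of type (b), equation (3) gives
$$cw_j+c'w_l=u(\xi_j)(cw_{j-1}+c'w_{l-1}).$$
Multiply each side by its conjugate. Since $cc'\ne0$, we obtain $b_++b_+^{-1}=b_-+b_-^{-1}$, where
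$$b_+=\frac{w_l}{w_j}=\rho^{\,l-j}\,\frac{p_{\alpha+e_i}}{g_i},\qquad b_-=\frac{w_{l-1}}{w_{j-1}}=\rho^{\,l-j}p_\alpha .$$
As $\mathbb F$ is a field, either $b_+=b_-$ or $b_+b_-=1$. If $p_{\alpha+e_i}\ne g_ip_\alpha$, the second alternative holds for both $l-j=2$ and $l-j=3$. This forces $\rho^2=1$, which is false.

Hence $p_{\alpha+e_i}=g_ip_\alpha$, and by induction $p_\alpha=g^\alpha$ for all $\alpha\in\mathcal E$. Now (8), (9) and $\rho g_i\ne1$ give $f_h(t,s)=0$ for every $h$.

*Part 2.* Put
$$g_i=u(1+\eta s_i)/\rho,\qquad w_j=\rho^{\,j}g^{\pi(j)}\quad(0\le j<k),\qquad w_k=u(1/k).$$
These functions are meromorphic near $\mathbb T$ and have modulus one on $\mathbb T$. Since $w_0=1$, they define a nonzero $x$ through (2). By (8), $Cx=0$.

We estimate the ratios $w_j/w_{j-1}$. At a point $z\ne\pm1$ of $\mathbb T$, write $\zeta=\mathrm i\lambda$ with $0<|\lambda|\le\eta$. For $\xi>0$,
$$u(\xi)=\exp\big(2\mathrm i\arctan(\lambda/\xi)\big).$$
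Thus $g_i=e^{2\mathrm i\vartheta_i}$ with $|\vartheta_i|\le|\lambda/(1+\eta s_i)-\lambda|\le3\eta|\lambda|$. It follows that $w_j/w_{j-1}=e^{2\mathrm i\varphi_j}$, where
$$\varphi_j=\arctan\lambda+\big(\pi(j)-\pi(j-1)\big)^T\vartheta\quad(j<k),\qquad \varphi_k=\arctan(k\lambda)-(k-1)\arctan\lambda .$$
The entries of any $\alpha\in\mathcal E$ sum to at most $|\mathcal E|-1\le k/2$. Using $|\arctan y-y|\le|y|^3/3$ and $\eta\le k^{-2}$, we get
$$|\varphi_j-\lambda|\le4k\eta|\lambda|,\qquad j=1,\dots,k .$$
Here $4k\eta\le1/30$, so $0<|\varphi_j|<1$. Hence $w_j/w_{j-1}=u(\xi_j)$ with
$$\xi_j=\zeta\,\frac{w_j+w_{j-1}}{w_j-w_{j-1}}=\lambda\cot\varphi_j .$$
Since $|\cot\varphi-1/\varphi|\le|\varphi|$ for $0<|\varphi|\le1$,
$$|\xi_j-1|\le\frac{4k\eta}{1-4k\eta}+2\eta^2\le5k\eta\le\varepsilon/8. \tag{11}$$
Each $\xi_j$ is meromorphic near $\mathbb T$, and it is real, even and bounded on $\mathbb T$. It is therefore analytic there, and (11) holds at $z=\pm1$ as well. If $s\in\mathbb K^d$, then $\xi_j\in\mathbb K$.

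Let $\Xi$ be diagonal with entries $\xi_j$. Two paired links have the same ratio $\rho g_i$, so $R^T\Xi R=\Xi$. The computation in Lemma 4 gives $Hx=\Xi x$, so (6) holds. Define
$$\Omega=\Xi\oplus\Xi-A,\qquad \Delta=\Sigma-\Omega=(1+\varepsilon/2)I-\Xi\oplus\Xi .$$
As in the first paragraph of the proof of Lemma 5, $\Omega$ has corank at least two at all but finitely many frequencies. By continuity, this holds at every frequency.

By (10) and (11), $\|\Omega-P\|\le1/4$. So $2k-2$ eigenvalues of $\Omega$ are at least $3/4$, and the other two are zero. In particular, $\Omega\ge0$. Finally, (11) gives
$$\tfrac{3\varepsilon}{8}I\le\Delta\le\tfrac{5\varepsilon}{8}I\le\varepsilon\operatorname{diag}(\Sigma).\qquad∎$$

For example, the single equation $s^2=t+2$ gives $k=23$. The resulting spectrum of $46$ signals has a corank-two decomposition that is analytic in the frequency. Yet $\operatorname{mc}(\Sigma)=1$, because $\sqrt{t+2}$ is not rational.

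## IV. Undecidability

Theorem 1 needs bounded solutions, which Lemma 1 does not supply. Homogenizing allows us to shrink a solution, but it introduces spurious solutions with zero denominator. We exclude these with an irrational square root, in the spirit of R. M. Robinson's treatment of homogeneous equations over $\mathbb Q$ (see [19]).

With $f$ as in Lemma 1, choose $e\ge1$ at least its total degree in $s$, and put $\tilde f=s_0^ef(a,t,s/s_0)$. Consider the system
$$\tilde f(a,t,s_0,s_1,\dots,s_d)=0,\qquad s_0s'=(s'')^2-t-2 \tag{12}$$
in the unknowns $s_0,\dots,s_d,s',s''$.

**Lemma 6.** *If $a\notin\mathcal H$, then (12) has no solution over $\mathbb K$. If $a\in\mathcal H$, it has a solution over $\mathbb K$ with all unknowns bounded by $2$ on $[-1,1]$. For every $a$, it has a real-analytic solution with the same bound.*

*Proof.* Since $t+2$ is not a square in $\mathbb K$, every solution over $\mathbb K$ has $s_0\ne0$. Dividing by $s_0$ solves $f=0$, so $a\in\mathcal H$.

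Let $a\in\mathcal H$. Clear the denominators of a solution of $f=0$ and multiply by a small constant. This gives polynomials $s_0\ne0,s_1,\dots,s_d$ that solve $\tilde f=0$ and are bounded by $1$ on $[-1,1]$.

Let $P_1$ be a polynomial that interpolates $\sqrt{t+2}$ at the zeros of $s_0$ in $[-1,1]$, counted with multiplicity. Then $G=(\sqrt{t+2}-P_1)/s_0$ extends continuously to $[-1,1]$. Choose a polynomial $P_2$ with $|P_2-G|\le1/4$ there, and set
$$s''=P_1+s_0P_2,\qquad s'=\frac{(s'')^2-t-2}{s_0}.$$
Both lie in $\mathbb K$. On $[-1,1]$ we have $s''=\sqrt{t+2}+s_0(P_2-G)$, so $|s''|\le\sqrt3+1/4<2$. Also $s'=(P_2-G)(s''+\sqrt{t+2})$, so $|s'|\le1$.

For the last claim, take $s''=\sqrt{t+2}$ and all other unknowns equal to zero. ∎

Next we widen the gap between one relation and two. For an $n\times n$ matrix $X$ and $q\ge2$, let $X^{[q]}$ be the matrix of size $(q-1)(n-1)+1$ formed by placing $q-1$ copies of $X$ along the diagonal. The last index of each copy is identified with the first index of the next, and the overlapping diagonal entries are added. If $\Sigma$ is a spectrum, then so is $\Sigma^{[q]}$, and its order is no larger.

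**Lemma 7.** *Let $\Sigma$ be a spectrum of size $n\ge2$ with $\operatorname{corank}(\Sigma-\Delta)\le1$ for all $\Delta\in\mathbb D^n$. Then $\operatorname{mc}(\Sigma^{[q]})=1$ for every $q\ge2$.*

*Proof.* We first prove a claim: if $\Omega_0\ge0$, $\Sigma-\Omega_0\in\mathbb D^n$, $v_1=0$ and $\Omega_0v=\mu e_n$ for some $\mu\in\mathbb F$, then $v=0$.

Suppose $v\ne0$. If $\mu\ne0$, apply Lemma 3 with $y=v/\mu$. This changes only one diagonal entry of $\Omega_0$, so we may assume $\Omega_0v=0$. By hypothesis, $v$ spans the kernel of $\Omega_0$. Since $v^*e_1=0$, the vector $e_1$ lies in the range of $\Omega_0$. Lemma 3 now produces a diagonal change of $\Sigma$ with corank at least two, a contradiction.

Let $\Delta$ be rational and feasible for $\Sigma^{[q]}$. Let $v$ be a null vector of $\Sigma^{[q]}-\Delta$ with $v_1=0$. Suppose $v$ vanishes up to and including the first index of some copy. The rows of that copy, other than the last, show that the claim applies to its principal submatrix and the corresponding part of $v$. So $v$ vanishes on the whole copy.

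By induction, $v=0$. The kernel therefore has dimension at most one, and Lemma 2 finishes the proof. ∎

We can now prove the main result.

**Theorem 2.** *There are constants $n_0$ and $\ell_0$ with the following property. Given a Turing machine, an integer $q\ge2$ and a rational $\varepsilon\in(0,1]$, one can compute a spectrum $\Sigma$ of size $n=(q-1)(n_0-1)+1$ and order at most $\ell_0$ such that:*

1. *If the machine does not halt, then $\operatorname{mc}(\Sigma)=1$.*
2. *If the machine halts, then $\operatorname{mc}(\Sigma)\ge q$, and $q$ relations are attained with a noise spectrum $\Delta\le\varepsilon\operatorname{diag}(\Sigma)$.*
3. *In both cases, some feasible real-analytic $\Delta\le\varepsilon\operatorname{diag}(\Sigma)$ gives $\Sigma-\Delta$ corank at least $q$ at every frequency.*

*Proof.* Let $a$ be the code of the machine. Apply Algorithm 1 to (12), with degree bounds independent of $a$. We obtain a spectrum $\Sigma_a$ of a fixed size $n_0$ and of order at most a fixed $\ell_0$. Put $\Sigma=\Sigma_a^{[q]}$.

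If $a\notin\mathcal H$, Lemma 6 and part 1 of Theorem 1 show that $\Sigma_a$ satisfies the hypothesis of Lemma 7. This proves statement 1.

For statements 2 and 3, Lemma 6 and part 2 of Theorem 1 give a feasible $\Delta_a\le\varepsilon\operatorname{diag}(\Sigma_a)$ such that $\Sigma_a-\Delta_a$ has rank $n_0-2$ at every frequency. It is always real-analytic, and it can be taken rational when $a\in\mathcal H$. Then $\Delta=\Delta_a^{[q]}$ is feasible for $\Sigma$, and $\Delta\le\varepsilon\operatorname{diag}(\Sigma)$. The matrix $\Sigma-\Delta$ is a sum of $q-1$ matrices of rank $n_0-2$, so its rank is at most $(q-1)(n_0-2)=n-q$. ∎

**Corollary 1.**

1. *Deciding whether $\operatorname{mc}(\Sigma)\ge2$ is equivalent to the halting problem, already for spectra of size $n_0$ and order at most $\ell_0$.*
2. *For such spectra with $\operatorname{mc}(\Sigma)\ge2$, no computable function of $\Sigma$ bounds the least order of a pair of independent relations.*
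3. *Let $\kappa(n)=o(n)$. No algorithm returns, for every $n\times n$ spectrum, a number $\hat q$ with $\hat q\le\operatorname{mc}(\Sigma)\le\kappa(n)\hat q$. No algorithm computes $\operatorname{mr}(\Sigma)$ within additive error $\kappa(n)$.*

*Proof.* Fix $L$. If two independent relations of order at most $L$ exist, the proof of Lemma 2 gives a rational $\Delta$ whose degrees are computably bounded in terms of $L$ and the order of $\Sigma$. Their existence is therefore a first-order sentence about finitely many real coefficients, and it is decidable.

Trying $L=0,1,2,\dots$ gives a procedure that halts exactly when $\operatorname{mc}(\Sigma)\ge2$. With Theorem 2 for $q=2$, this proves statement 1. A computable bound on $L$ would turn the procedure into a decision algorithm, which proves statement 2.

In Theorem 2 we have $n\le n_0q$, so we can fix $q$ with $2\kappa(n)<q-1$. Either approximation in statement 3 would then distinguish $\operatorname{mc}(\Sigma)=1$ from $\operatorname{mc}(\Sigma)\ge q$. ∎

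The linear threshold in statement 3 is optimal up to a constant, since the trivial answer $\hat q=1$ is always within a factor $n$.

### A. A Decidable Case

Undecidability requires the static problems to have infinitely many solutions. For $z\in\mathbb T$, let $\mathcal S_q(t)$ be the set of real diagonal matrices $\Delta$ such that $0\le\Delta\le\Sigma(z)$ and $\Sigma(z)-\Delta$ has corank at least $q$. This set depends only on $t=\operatorname{Re}z$.

**Proposition 1.** *There is an algorithm that decides whether $\operatorname{mc}(\Sigma)\ge q$ for all pairs $(\Sigma,q)$ such that $\mathcal S_q(t)$ is finite for infinitely many $t$.*

*Proof.* A semialgebraic set is finite exactly when all its points are isolated, which is a first-order condition. Hence, for each $j$, we can compute a quantifier-free description of
$$\{(t,\Delta_{jj})\mid \mathcal S_q(t)\text{ is finite},\ \Delta\in\mathcal S_q(t)\}.$$
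This planar set has empty interior. It therefore lies in the zero set of the product $F_j$ of the nonzero polynomials in its description.

A feasible $\Delta\in\mathbb D^n$ with $\operatorname{corank}(\Sigma-\Delta)\ge q$ satisfies $F_j(t,\Delta_{jj}(t))=0$ for infinitely many $t$, and hence identically. By the rational root theorem over $\mathbb R[t]$, the reduced numerator and denominator of $\Delta_{jj}$ have degree at most $\deg_tF_j$. With the degrees bounded, Tarski's theorem decides whether such a $\Delta$ exists. ∎

### B. Extension to the Static Complex-Valued Case

For a constant positive definite Hermitian matrix $\Sigma$, let $\operatorname{mr}(\Sigma)$ be the least rank of $\Sigma-\Delta$ over real diagonal $\Delta$ with $0\le\Delta\le\Sigma$, as in [5, Section III-D]. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of polynomial equations with integer coefficients. It contains NP.

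**Theorem 3.** *For positive definite Hermitian $\Sigma\in\mathbb Q(\mathrm i)^{n\times n}$, deciding whether $\operatorname{mr}(\Sigma)\le n-2$ is $\exists\mathbb R$-complete. For every fixed $\kappa\in(0,1)$, it is $\exists\mathbb R$-hard to distinguish $\operatorname{mr}(\Sigma)\le n-n^{1-\kappa}$ from $\operatorname{mr}(\Sigma)=n-1$.*

*Proof.* Membership follows by writing $\Sigma=\Delta+XX^*$ with $\Delta\ge0$ and $X\in\mathbb C^{n\times(n-2)}$.

By [20], it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $s_i=1$, $s_i+s_j=s_l$ and $s_is_j=1$ has a solution with all variables in $[1/2,2]$. For each variable, add a new unknown $s_i'$ and the equation
$$(s_i-\tfrac12)(2-s_i)=(s_i')^2 .$$
The question is now whether the enlarged system has a real solution, and all its real solutions are bounded by $2$.

Run Algorithm 1 with $z=\mathrm i$. Lemmas 3–5, Theorem 1 and Lemma 7 hold with the same proofs for $\mathbb F=\mathbb C$, $\mathbb K=\mathbb R$ and $\zeta=\mathrm i\eta$. Indeed, their algebraic steps use only the field operations, the involution and $\zeta^*=-\zeta\ne0$, and their estimates concern one frequency at a time. Hence $\operatorname{mr}(\Sigma)\le n-2$ if and only if the system is solvable.

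Each equation involves at most three unknowns and has degree at most two. So $|\mathcal E|$, $k$ and the bit lengths of all entries are polynomially bounded, and the construction takes polynomial time.

For the second claim, use $\Sigma^{[q]}$ with $q=(2k)^{\lceil1/\kappa\rceil}$. Its size satisfies $n\le2kq\le q^{1+\kappa}$, so $q\ge n^{1-\kappa}$. ∎

## V. Comparison with Existing Results

### A. Static Problems

The closest complexity results are those of Tunçel, Vavasis and Xu [6]. With the rank as part of the input, they prove that the real Frisch-Kalman problem is NP-hard. They also prove $\exists\mathbb R$-completeness for the Shapiro problem, in which the constraint $\Delta\ge0$ is dropped. Theorem 3 gives $\exists\mathbb R$-completeness for complex data with this constraint, at the first nontrivial corank. At that corank the real problem is settled by Reiersøl's test. Thus the sufficient condition in [4] cannot be completed to a polynomial-time characterization unless $\mathrm P=\exists\mathbb R$.

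### B. Convex Methods

Zhao, Rantzer and Qiu [5] prove exact recovery when $\|\Delta\|_F<\phi(\Omega)\sigma_r(\Omega)$. Here $\sigma_r(\Omega)$ is the least nonzero eigenvalue of $\Omega$. The constant $\phi(\Omega)$ is positive when $X\mapsto\operatorname{diag}(VXV^T)$ maps symmetric matrices onto diagonal ones, where the columns of $V$ span the kernel of $\Omega$.

The Hermitian analogue of this condition fails at corank two once $n>4$. The decompositions in Theorem 1 nevertheless satisfy $\|\Delta\|\le\varepsilon\sigma_r(\Omega)$ for any prescribed $\varepsilon$. Small noise alone therefore does not make the dynamic problem solvable, by convex or any other methods.

### C. Dynamic Problems

Much of the dynamic structure theory proceeds frequency by frequency [9], [11]. The largest corank attainable at every frequency is computable by Tarski's theorem, and it bounds $\operatorname{mc}(\Sigma)$ from above. Theorem 2 shows that this bound can be too large by a factor proportional to $n$, even when the static solutions fit together analytically. The undecidable step is the passage from these solutions to a system of finite order.

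Blondel and Gevers [21] showed that simultaneous stabilizability of three linear systems is *rationally* undecidable. Their result excludes finite criteria built from arithmetic operations and sign tests. Theorem 2 excludes all algorithms.

## VI. Conclusion and Future Work

The number of linear dynamic relations compatible with a given noisy spectrum is not computable. This holds for exactly known covariances, fixed dimension, fixed order and arbitrarily small noise, and it already holds for the question of one relation against two. The problem becomes decidable when the order of the relations is bounded in advance, or when the static problem has finitely many solutions on a band of frequencies.

The constants $n_0$ and $\ell_0$ come from a universal Diophantine equation and have not been optimized. The least dimension at which the problem is undecidable remains open, as does the case of first-order moving averages. Our results concern exact decompositions. It would also be useful to know how fast the order of an approximate model must grow as the tolerance decreases.
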